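\documentclass{article}
\usepackage[a4paper,margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[shortlabels]{enumitem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{df}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal A}
\newcommand{\OO}{\mathcal O}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathbb L^2}
\newcommand{\HH}{\mathbb H}
\newcommand{\one}{\mathbbm 1}
\newcommand{\bL}{\mathbf L}
\newcommand{\bA}{\mathbf A}
\newcommand{\bS}{\mathbf S}
\newcommand{\re}{\operatorname{Re}}

\title{\textbf{Insensitizing the Bulk Gradient for Anisotropic Stochastic Parabolic Equations with Dynamic Boundary Conditions: Existence and Obstructions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
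We study insensitizing controls for stochastic reaction--convection--diffusion equations with dynamic boundary conditions, when the bulk part of the sentinel is the Dirichlet energy on a region $\OO$. This problem was left open by Boulite, Elgrou, Maniar and Rhandi. As usual, the nominal initial state is zero and the sources vanish exponentially at $t=0$.

We show that it is not enough for the control region $G_0$ to overlap $\OO$. Whenever $G_0\Subset\OO$, there are bounded lower-order coefficients and a smooth source for which no insensitizing control exists. In contrast, suppose that $G_0$ meets both $\OO$ and its exterior, that this exterior is connected, and that the sentinel has a surface $L^2$ term. Then controls exist for all bounded adapted coefficients, provided that somewhere in $G_0\cap\OO$ the bulk diffusion is locally isotropic or, in the plane, has a non-holomorphic anisotropy. A generic smooth diffusion is allowed in any dimension if the bulk coefficients are smooth in space near one point.

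Under any of these local hypotheses, mere overlap leaves finitely many obstructions if the coefficients are deterministic near $t=0$. It leaves none if they are deterministic and time-independent and the surface term is present. These last two statements fail without a local hypothesis: in a ball of any dimension $N\ge2$, we construct smooth time-independent diffusions, with no lower-order terms, that have infinitely many obstructions.
\end{abstract}

\section{Introduction and Main Results}
Let $T>0$ and $N\ge2$, and let $G\subset\mathbb R^N$ be a bounded connected open set with $C^4$ boundary $\Gamma$ and outer normal $\nu$. The control region $G_0\Subset G$ and the observation region $\OO\Subset G$ are nonempty and open. The sets $\OO^1_\Gamma,\OO^2_\Gamma\subset\Gamma$ are open and may be empty. We write
\[
Q=(0,T)\times G,\qquad \Sigma=(0,T)\times\Gamma,\qquad Q_0=(0,T)\times G_0 .
\]
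A real Brownian motion $W$ is given on $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $\{\mathcal F_t\}$. The subscript $\mathcal F$ indicates a space of adapted processes. We use the spaces
\[
\LL=L^2(G)\times L^2(\Gamma),\qquad \HH^k=\{(y,y_\Gamma)\in H^k(G)\times H^k(\Gamma):\ y_\Gamma=y|_\Gamma\},\quad k=1,2,
\]
and $\HH^{-1}=(\HH^1)'$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\LL$ and to the associated duality. An element of $\HH^1$ is identified with its bulk component.

The following assumptions hold throughout.
\begin{enumerate}
\item The matrices $\A=(a^{jk})\in C^2(\overline G)$ and $\A_\Gamma\in C^1(\Gamma)$ are symmetric and uniformly positive definite, and $\A_\Gamma$ preserves the tangent spaces of $\Gamma$.
\item The potentials $a_1,a_2$ and the vector fields $B_1,B_2$ are bounded and adapted. We call these four functions \emph{the coefficients}.
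\end{enumerate}

With $\partial_\nu^\A y=\A\nabla y\cdot\nu$, consider the system
\begin{equation}\label{sys}
\begin{cases}
dy-\nabla\cdot(\A\nabla y)\,dt=(\xi+a_1y+B_1\cdot\nabla y+\one_{G_0}u)\,dt+v_1\,dW(t)&\text{in }Q,\\
dy_\Gamma-\nabla_\Gamma\cdot(\A_\Gamma\nabla_\Gamma y_\Gamma)\,dt+\partial^\A_\nu y\,dt=(\xi_\Gamma+a_2y_\Gamma+B_2\cdot\nabla_\Gamma y_\Gamma)\,dt+v_2\,dW(t)&\text{on }\Sigma,\\
y_\Gamma=y|_\Gamma&\text{on }\Sigma,\\
(y,y_\Gamma)|_{t=0}=(\tau_1\widehat y_0,\tau_2\widehat y_{\Gamma,0}).
\end{cases}
\end{equation}
The controls $(u,v_1,v_2)$ belong to $\mathcal U_T=L^2_{\mathcal F}(0,T;L^2(G_0)\times\LL)$. The source $\Xi=(\xi,\xi_\Gamma)$ is known, and the initial perturbation is not. The sentinel is
\begin{equation}\label{sent}
\mathcal E=\frac12\,\E\int_0^T\Big(\int_\OO|\nabla y|^2dx+\int_{\OO^1_\Gamma}|y_\Gamma|^2d\sigma+\int_{\OO^2_\Gamma}|\nabla_\Gamma y_\Gamma|^2d\sigma\Big)dt .
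\end{equation}

\begin{df}
A source $\Xi\in L^2_{\mathcal F}(0,T;\LL)$ is \emph{insensitizable} if there is a triple in $\mathcal U_T$ such that $\partial_{\tau_1}\mathcal E=\partial_{\tau_2}\mathcal E=0$ at $\tau_1=\tau_2=0$, for every $(\widehat y_0,\widehat y_{\Gamma,0})\in L^2_{\mathcal F_0}(\Omega;\LL)=\LL$.
\end{df}

The insensitizable sources form a vector space. For $K>0$, let $\mathcal S_K$ be the space of adapted sources with
\[
\|\Xi\|_K^2:=\E\int_0^Te^{K/t}\|\Xi(t)\|^2dt<\infty .
\]
Suppose that $|\nabla y|^2$ is replaced by $|y|^2$ in the first term of \eqref{sent}. Boulite, Elgrou, Maniar and Rhandi \cite[Theorem 1.3]{BEMR} proved that every source in a suitable $\mathcal S_K$ is then insensitizable, as soon as $G_0\cap\OO\ne\emptyset$. They left the case of \eqref{sent} open \cite[Remark 1.4]{BEMR}. We show that their statement is false for \eqref{sent}, and we give conditions under which it becomes true.

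Define $\bA,\bL(t),\bS:\HH^1\to\H H^{-1}$ by
\begin{align*}
\langle\bA q,\phi\rangle&=\int_G\A\nabla q\cdot\nabla\phi+\int_\Gamma\A_\Gamma\nabla_\Gamma q\cdot\nabla_\Gamma\phi,\\
\bL q&=\bA q-(a_1q+B_1\cdot\nabla q,\ a_2q+B_2\cdot\nabla_\Gamma q),\\
\langle\bS q,\phi\rangle&=\int_\OO\nabla q\cdot\nabla\phi+\int_{\OO^1_\Gamma}q\phi+\int_{\OO^2_\Gamma}\nabla_\Gamma q\cdot\nabla_\Gamma\phi .
\end{align*}
The adjoint system, which we solve path by path, is
\begin{equation}\label{adj}
q'+\bL q=0,\qquad -p'+\bL^*p=\bS q,\qquad p(T)=0 .
\end{equation}
The difficulty is that, in $G_0\cap\OO$, observing $p$ gives only $\Delta q$. Our positive results use the following local hypothesis.

\medskip\noindent\textbf{Hypothesis (H).} There is a ball $D\Subset G_0\cap\OO$, with centre $x_0$, for which \emph{one} of the following holds.
\begin{enumerate}[(H1)]
\item $\A$ is a scalar function times the identity on $D$.
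\item $N=2$, and the anisotropy $\mu=a^{11}-a^{22}+2ia^{12}$ satisfies $\partial_{\bar z}\mu(x_0)\ne0$.
\item $\A$ is $C^\infty$ on $\overline D$, each $x$-derivative of $a_1$ and $B_1$ is bounded on $\Omega\times(0,T)\times D$, and the $N$ forms
\[
\zeta\cdot\zeta,\qquad F_j(x_0,\zeta):=(\zeta\cdot\nabla_x)^j\big(\A(x)\zeta\cdot\zeta\big)\big|_{x=x_0},\quad 1\le j\le N-1,
\]
have no common zero in $\mathbb C^N\setminus\{0\}$.
\end{enumerate}

Our first result is an observability inequality with a remainder.

\begin{thm}\label{T1}
Assume \textup{(H)}. There exist $K,C>0$ and $t_*\in(0,T/2]$, depending on the coefficients only through their bounds, such that, for all $t_1\in(0,t_*]$ and $q(0)\in\LL$, the solution of \eqref{adj} satisfies
\begin{equation}\label{main}
\sup_{0<t\le T}e^{-K/(2t)}\big(\|q(t)\|+\|p(t)\|\big)\le C\big(\|p\|_{L^2(Q_0)}+\|q(t_1)\|\big)\quad\text{a.s.}
\end{equation}
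\end{thm}

From now on, $K$ is this constant. The next two theorems show that the answer depends on whether the control region extends outside the observation region.

\begin{thm}\label{T2}
Assume \textup{(H)} and $\OO^1_\Gamma\neq\emptyset$. Assume that $G\setminus\overline\OO$ is connected and meets $G_0$. Then every $\Xi\in\mathcal S_K$ is insensitizable, with
\begin{equation}\label{cost}
\|(u,v_1,v_2)\|_{\mathcal U_T}\le C\|\Xi\|_K .
\end{equation}
The constant depends on the coefficients only through their bounds.
\end{thm}

\begin{thm}\label{T3}
Assume that $G_0\Subset\OO$. For any $T,\A,\A_\Gamma,\OO^1_\Gamma,\OO^2_\Gamma$, there are bounded deterministic coefficients, with $a_2=0$ and $B_2=0$, and a function $\xi\in C_c^\infty(Q)$, such that $(\xi,0)$ is not insensitizable. In fact, for a suitable initial perturbation, the derivative of $\mathcal E$ is nonzero and independent of the controls.
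\end{thm}

For arbitrary overlapping regions, (H) still limits the number of obstructions.

\begin{thm}\label{T4}
Assume \textup{(H)}.
\begin{enumerate}[\upshape(i)]
\item If the coefficients are deterministic on some interval $(0,t_0)$, then the insensitizable sources in $\mathcal S_K$ form a closed subspace of finite codimension.
\item Let the coefficients be deterministic and time-independent. Assume that $\OO^1_\Gamma\ne\emptyset$, or that the semigroup $(e^{-t\bL})_{t\ge0}$ is bounded. Then every $\Xi\in\mathcal S_K$ is insensitizable, and \eqref{cost} holds.
\end{enumerate}
\end{thm}

Finally, anisotropy alone can destroy both conclusions of Theorem \ref{T4}. Fix $0<r_0<r_1<1$, and equip
\[
\mathcal B=\{b\in C^\infty([0,1]):\ \operatorname{supp}b\subset[r_0,r_1],\ |b|\le1/4\}
\]
with the $C^\infty$ topology.

\begin{thm}\label{T5}
Let $G=\{|x|<1\}$, $\OO=\{|x|<r_1\}$, $G_0\subset\{|x|<r_0\}$ and $\OO^1_\Gamma=\OO^2_\Gamma=\Gamma$. Let the four coefficients vanish, and take
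\[
\A=3I-x\otimes x+b(|x|)\big(|x|^2I-x\otimes x\big),\qquad \A_\Gamma=I .
\]
There is a dense $G_\delta$ set of $b\in\mathcal B$ such that, for every $T>0$, the insensitizable sources have infinite codimension in $C_c^\infty(0,T;\LL)$.
\end{thm}

Insensitizing controls go back to Lions \cite{Li}. For $L^2$ sentinels and overlapping regions, see de Teresa \cite{dT} for the heat equation, and \cite{YS,BBEO} for stochastic equations. The closest predecessor of our positive results is Guerrero's theorem \cite{Gu} on the gradient sentinel, for the Dirichlet heat equation with constant coefficients. There, derivatives of $q$ solve the same equation as $q$. This is not available for measurable coefficients.

Tangential gradients were treated in \cite{SCM,BEMR}, and bulk gradients for coupled stochastic systems in \cite{BER}. In these works the sentinel also contains a bulk $L^2$ term. Duprez and Lissy \cite{DL} showed that overlap can be insufficient for forward systems with a first-order coupling, and they obtained generic positive results by algebraic elimination. We know of no earlier counterexample for the gradient sentinel with overlapping regions.

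The proofs rest on three observations.
\begin{itemize}
\item Under (H), a solution that is nearly harmonic in a ball satisfies an estimate there that runs \emph{backward} in time. Forward parabolic smoothing then makes the remainder in \eqref{main} compact, and the control problem reduces to qualitative unique continuation.
\item The product $pq$ satisfies a Fokker--Planck equation with a source. Inside $\OO$, that source can be chosen to shield $G_0$ exactly.
\item For $\A=3I-x\otimes x$ and $\A_\Gamma=I$ in the unit ball, every homogeneous harmonic polynomial is an eigenfunction of the bulk--surface operator.
\end{itemize}
Several standard or borrowed tools also enter. The passage from pathwise to adapted controls is due to L\"u and Wang \cite{LW}. The absorption in Section \ref{S4} is a form of Miller's telescoping argument \cite{Mi}. The use of the Nullstellensatz under (H3) follows the classical coercive inequalities of \cite{Sm}. The use of time analyticity and of the positivity of the sentinel in Theorem \ref{T4}(ii) follows Kavian and de Teresa \cite{KdT}.

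\begin{rmk}
In the plane, \textup{(H1)} or \textup{(H2)} holds unless $\mu$ is holomorphic in $G_0\cap\OO$ and vanishes identically on no component. In Theorem \ref{T5}, $\mu=-z^2$ on $G_0$.

In any dimension, the algebraic condition in \textup{(H3)} says that a resultant is nonzero. This resultant is a polynomial in the derivatives of $\A$ at $x_0$. It is not identically zero, because $\A=\operatorname{diag}(1+x_1,1+x_2^2,\dots,1+x_{N-1}^{N-1},1)$ gives $F_j(0,\zeta)=j!\,\zeta_j^{j+2}$. The condition is therefore open and dense among smooth matrices.
\end{rmk}

\begin{rmk}
Theorems \ref{T2} and \ref{T3} do not cover the borderline case where $G_0\subset\overline\OO$ and $\overline{G_0}$ touches $\partial\OO$. We do not know whether \textup{(H)} can be removed from Theorem \ref{T2}. Constant non-scalar matrices do not satisfy it.
\end{rmk}

Section \ref{S2} collects known estimates and the duality argument. Section \ref{S3} contains the local backward estimate, and Section \ref{S4} the proof of Theorem \ref{T1}. Theorems \ref{T2} and \ref{T4} are proved in Section \ref{S5}. The two counterexamples occupy Sections \ref{S6} and \ref{S7}.

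\section{Preliminaries and Duality}\label{S2}
Unless an expectation appears, the sample point is fixed. Constants may depend on $T$, the geometry, the diffusion matrices and the bounds on the coefficients. A \emph{solution} of \eqref{adj} is a pair whose components lie in $C([s,T];\LL)\cap L^2(s,T;\HH^1)$ for each $s>0$. It has \emph{finite energy} if this also holds for $s=0$.

The operator $\bA$ is self-adjoint and nonnegative in $\LL$, with domain $\HH^2$ \cite[Proposition 2.1]{BEMR}. The energy inequalities, and maximal regularity applied to $(t-s)q$, give
\begin{equation}\label{en}
\sup_{s\le t\le T}\big(\|q\|+\|p\|\big)+\|(q,p)\|_{L^2(s,T;\HH^1)}+\|(t-s)q\|_{H^1(s,T;\LL)\cap L^2(s,T;\HH^2)}\le C\|q(s)\| .
\end{equation}
We shall use two known results.

\begin{lm}\label{known}
\begin{enumerate}[\upshape(a)]
\item For every ball $D_0\Subset G$, there is $C>0$ such that solutions of $q'+\bL q=0$ satisfy
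\[
\|q(s+h)\|\le e^{C/h}\|q\|_{L^2((s,s+h)\times D_0)},\qquad 0<s<s+h\le T .
\]
\item Let $U$ be connected and open, and let $I$ be an open interval. Let $w\in L^2_{\rm loc}(I;H^1_{\rm loc}(U))$ solve
\[
\pm w_t-\nabla\cdot(\A\nabla w)=aw+B\cdot\nabla w+\nabla\cdot(\widetilde Bw),
\]
where $\A$ is $C^2$, symmetric and elliptic, and $a,B,\widetilde B$ are bounded. If $w=0$ on $I\times U'$ for a nonempty open set $U'\subset U$, then $w=0$.
\end{enumerate}
\end{lm}
Part (a) is the usual consequence of the Carleman estimate of \cite[Theorem 3.1]{BBEM}, restated in \cite[Lemma 6.1]{BEMR}; see also \cite{ACMO}. For part (b), see \cite{KT}.

\begin{lm}\label{bdry}
Let $\OO^1_\Gamma\ne\emptyset$. A solution of \eqref{adj} with $p=0$ in $(0,T)\times(G\setminus\overline\OO)$ is identically zero.
\end{lm}
\begin{proof}
Let $\chi$ be smooth, equal to $1$ near $\Gamma$ and to $0$ near $\overline\OO$. The equation for $p$ gives $\langle\bS q,\chi q\rangle=0$ for almost every $t$. Hence $q=0$ on $(0,T)\times\OO^1_\Gamma$, and the surface equation gives $\partial^\A_\nu q=0$ there. Extend $\A$ across a small piece of $\OO^1_\Gamma$, and extend $q$ by zero. Lemma \ref{known}(b) gives $q=0$, and then $p=0$.
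\end{proof}

\begin{lm}\label{dual}
Let $\Xi\in L^2_{\mathcal F}(0,T;\LL)$. Suppose that, for every deterministic $q(0)\in\LL$,
\begin{equation}\label{crit}
\Big|\E\int_0^T\langle\Xi,p\rangle\,dt\Big|\le M\|p\|_{L^2(\Omega\times Q_0)} .
\end{equation}
Then $\Xi$ is insensitizable by controls of norm at most $C(M+\|\Xi\|_{L^2_{\mathcal F}(0,T;\LL)})$. If $\Xi$ and the coefficients are deterministic, then \eqref{crit}, for some $M$, is also necessary.
\end{lm}
\begin{proof}
Let $y$ be the state for $\tau_1=\tau_2=0$. The derivative of $\mathcal E$ in the direction $q(0)$ is $\E\int_0^T\langle\bS q,y\rangle dt$.

By \eqref{crit} and the Riesz theorem, there is an $\mathcal F_T$-measurable $\widetilde u\in L^2(\Omega\times Q_0)$, of norm at most $M$, such that
\[
\E\int_0^T\langle\Xi,p\rangle\,dt+\E\iint_{Q_0}\widetilde u\,p=0\qquad\text{for all }q(0).
\]
Solve $\widetilde y'+\bL\widetilde y=\Xi+(\one_{G_0}\widetilde u,0)$, $\widetilde y(0)=0$, path by path. Maximal regularity bounds $\widetilde y$ in $L^2(\Omega;H^1(0,T;\LL)\cap L^2(0,T;\HH^2))$. Integration by parts gives $\E\int_0^T\langle\bS q,\widetilde y\rangle dt=0$.

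We now use the lifting of \cite[Lemma 2.3]{LW}. Martingale representation provides $v=(v_1,v_2)$ with
\[
\int_0^T\big(\widetilde y'(t)-\E[\widetilde y'(t)|\mathcal F_t]\big)dt=\int_0^Tv\,dW,\qquad \E\int_0^T\|v\|^2dt\le T\,\E\int_0^T\|\widetilde y'\|^2dt .
\]
Conditioning on $\mathcal F_t$ shows that $y(t)=\E[\widetilde y(t)|\mathcal F_t]$ satisfies $dy=\E[\widetilde y'|\mathcal F_t]\,dt+v\,dW$. The coefficients and the source are adapted, so $y$ solves \eqref{sys} with $u=\E[\widetilde u|\mathcal F_t]$. Since $q$ is adapted, $\E\langle\bS q,y\rangle=\E\langle\bS q,\widetilde y\rangle$. This proves sufficiency.

For deterministic data and arbitrary controls, taking expectations in \eqref{sys} gives
\begin{equation}\label{ident}
\E\int_0^T\langle\bS q,y\rangle dt=\int_0^T\langle\Xi,p\rangle dt+\iint_{Q_0}p\,\E u .
\end{equation}
This proves necessity.
\end{proof}

\section{Intermediate Estimate in the Overlap Region}\label{S3}
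Let $D$ be the ball in (H). Fix $\chi\in C_c^\infty(D)$ equal to $1$ on a concentric ball $D'$. Define $w(t)\in H^1_0(D)$ by $\Delta w=\chi\Delta q$, so that $q-w$ is harmonic in $D'$. With $\Delta_D$ the Dirichlet Laplacian, $w=\chi q-\Delta_D^{-1}[\Delta,\chi]q$. Hence $q\mapsto w$ is bounded on $H^j(D)$ for $j=0,1,2$. For $0<s<s+h\le T/2$, set
\[
\mathsf d=\|w\|_{L^2(s+h,T;H^1_0(D))}\le C\|q(s)\| .
\]

\begin{lm}\label{lap}
Every solution of \eqref{adj} satisfies $\mathsf d^2\le Ch^{-1}\|p\|_{L^2(Q_0)}\|q(s)\|$.
\end{lm}
\begin{proof}
Use $\phi=(t-s)\chi w$ as a test function on $(s,T)$. Since $\phi(s)=0$ and $p(T)=0$,
\[
\int_s^T(t-s)\|\nabla w\|^2_{L^2(D)}dt=\int_s^T\langle\bS q,\phi\rangle dt=\int_s^T\langle p,\phi'+\bL\phi\rangle dt .
\]
The function $\phi'+\bL\phi$ is supported in $D$, and its $L^2$ norm is at most $C\|q(s)\|$ by \eqref{en}.
\end{proof}

The next estimate bounds $q$ at early times by its value at the later time $t_1$.

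\begin{prop}\label{back}
Assume \textup{(H)}. There exist a ball $D_0\subset D'$, a time $t_*\in(0,T/2]$ and $C>0$ such that, for $0<s<s+h<t_1\le t_*$, every solution of $q'+\bL q=0$ satisfies
\begin{equation}\label{backe}
\int_{s+h}^{t_1}\|q\|^2_{L^2(D_0)}dt\le C\|q(t_1)\|^2+C\mathsf R,\qquad \mathsf R:=h^{-C}\mathsf d^{1/2}\|q(s)\|^{3/2}.
\end{equation}
\end{prop}
\begin{proof}
Take $x_0=0$, and let $\mathcal L=\nabla\cdot\A\nabla+B_1\cdot\nabla+a_1$.

\medskip\noindent\textbf{Step 1. The case (H1).}
Write $\A=\alpha I$, and let $r$ be the radius of $D'$. In $D'$,
\[
q_t=\alpha\Delta w+(B_1+\nabla\alpha)\cdot\nabla q+a_1q .
\]
For $t\le t_1$, put $\varrho=(r-|x|-\kappa(t_1-t))_+$. Testing $\Delta q=\Delta w$ against $\varrho^3q$ gives
\[
\int\varrho^3|\nabla q|^2\le9\int\varrho q^2+C\|w\|_{H^1(D)}\|q\|_{H^1(D)} .
\]
Since $2\varrho^2|q||\nabla q|\le\varrho q^2+\varrho^3|\nabla q|^2$, we obtain
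\[
\frac d{dt}\int\varrho^2q^2\ge(2\kappa-C)\int\varrho q^2-C\|w\|_{H^1(D)}\|q\|_{H^1(D)},
\]
with $C$ independent of $\kappa$. Fix $\kappa=C$ and $t_*=\min(T/2,r/(4\kappa))$. Then $\varrho\ge r/4$ on $D_0=\{|x|<r/2\}$. Integration over $(s+h,t_1)$ gives \eqref{backe}, because $\mathsf d\|q(s)\|\le C\mathsf R$.

\medskip\noindent\textbf{Step 2. A reduction for the other two cases.}
Here $t_*=T/2$, and all time integrals are over $(s+h,t_1)$. It suffices to find functions $\mathcal Z(t)\ge\|q(t)\|^2_{L^2(D_0)}$ and $0\le\Lambda(t)\le C\|q(t)\|^2$ such that, for each $\kappa\geq1$,
\begin{equation}\label{red}
|\Lambda'|\le C\mathcal Z,\qquad \int e^{\kappa t}\mathcal Z\,dt\le C\int e^{\kappa t}\Lambda\,dt+C_\kappa\mathsf R ,
\end{equation}
with $C$ independent of $\kappa$. Indeed, the first inequality gives
\[
\kappa\int e^{\kappa t}\Lambda\,dt\le e^{\kappa t_1}\Lambda(t_1)+C\int e^{\kappa t}\mathcal Z\,dt,
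\]
and \eqref{backe} follows on taking $\kappa$ large.

\medskip\noindent\textbf{Step 3. The case (H2).}
After a dilation, we may assume that the closed unit disc lies in $D'$ and that $|\partial_{\bar z}\mu-c|\le|c|/4$ on it, for a constant $c\ne0$. Write $q-w=\re f$, where $f=\sum f_nz^n$ is holomorphic in $D'$ and $f_0$ is real. Primes on $f$ denote complex derivatives. Then
\begin{equation}\label{pl}
(\re f)_t+w_t-\mathcal Lw=\re(\mu f'')+F,\qquad |F|\le C(|f|+|f'|).
\end{equation}

Let $\varrho=(1-|z|^2)_+$ and $\|g\|_m^2=\int\varrho^m|g|^2$. We take an integer $m\ge8$. The monomials are orthogonal, and
\[
\|z^n\|_m^2=\frac{\pi\,m!\,n!}{(m+n+1)!}\sim\pi\,m!\,n^{-m-1}\qquad(n\to\infty).
\]
Therefore there is $n_0=n_0(m)\ge3$ such that, with $|f|_*^2=\sum_{n\le n_0}|f_n|^2$,
\begin{equation}\label{be1}
\|f\|_{m-4}+\|f'\|_{m-4}+\|f''\|_m\le Cm^{-2}\|f'''\|_m+C_m|f|_* .
\end{equation}

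Next,
\[
\Delta(\varrho^mz^n)=4mz^n\varrho^{m-2}\big[m-1-(m+n)\varrho\big].
\]
Under the probability measure proportional to $\varrho^m|z|^{2n}dx$, the variable $\varrho$ has the Beta law with parameters $(m+1,n+1)$. Thus $(m+n)\varrho$ has mean in $[m-1,m+1]$ and variance at most $m+1$. The bracket therefore has second moment at most $m+5$. By orthogonality in the angle, every harmonic function $g$ satisfies
\begin{equation}\label{be2}
\int_{|z|<1}\varrho^{4-m}|\Delta(\varrho^mg)|^2\le Cm^3\|g\|_m^2 .
\end{equation}

Test \eqref{pl} against $\Delta\Phi$, where $\Phi=\varrho^m\re(cf''')$. The harmonic term $(\re f)_t$ disappears. We have
\[
\Delta(\mu f'')=4\mu_{\bar z}f'''+(\Delta\mu)f'',\qquad \|\re(cf''')\|_m^2\ge\tfrac12|c|^2\|f'''\|_m^2-C|f_3|^2 .
\]
Hence
\[
\int\re(\mu f'')\,\Delta\Phi\ge|c|^2\|f'''\|_m^2-C\|f''\|_m\|f'''\|_m-C|f|_*^2 .
\]
By \eqref{be1} and \eqref{be2},
\[
\Big|\int F\Delta\Phi\Big|\le Cm^{-1/2}\|f'''\|_m^2+C_m|f|_*\|f'''\|_m .
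\]
Fixing $m$ large, we obtain
\begin{equation}\label{f3}
\tfrac12|c|^2\|f'''\|_m^2\le C|f|_*^2+\int(w_t-\mathcal Lw)\Delta\Phi .
\end{equation}

The linear map $q\mapsto\Phi$ is bounded from $L^2(D)$ to $H^3_0(D)$. Also, by \eqref{en},
\[
\sup_{t\ge s+h}\|w\|^2_{L^2(D)}\le C\mathsf d\,\|w\|_{H^1(s+h,T;L^2(D))}\le Ch^{-1}\mathsf d\,\|q(s)\| .
\]
Multiply \eqref{f3} by $e^{\kappa t}$ and integrate. After an integration by parts in time, the last term contributes at most $C_\kappa\mathsf R$.

Let $D_0=\{|z|<1/2\}$. There are functions $\eta_n\in C_c^\infty(D_0)$, each a radial function times $\bar z^n$, such that $f_n=\int(q-w)\eta_n$. Put
\[
\mathcal Z=\|q\|^2_{H^1(D_0)},\qquad\Lambda=\sum_{n\le n_0}\Big|\int q\eta_n\Big|^2 .
\]
The equation for $q$ gives $|\Lambda'|\le C\mathcal Z$. Moreover,
\[
\mathcal Z\le C\big(\|f'''\|_m^2+|f|_*^2+\|w\|^2_{H^1(D)}\big),\qquad |f|_*^2\le2\Lambda+C\|w\|^2_{L^2(D)} .
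\]
Together with \eqref{f3}, this proves \eqref{red}.

\medskip\noindent\textbf{Step 4. The case (H3).}
Let $P_0=\nabla\cdot\A\nabla$ and $P_j=[\Delta,P_{j-1}]$. The part of order $j+2$ of $P_j$ is $2^jF_j(x,\nabla)$. Applying $\Delta^j$ to the equation for $q$ gives
\[
\partial_t\Delta^jq=P_jq+R_j(t)q+R_j'(t)\Delta q ,\qquad 1\le j\le N-1,
\]
where $R_j,R_j'$ are differential operators in $x$, and $R_j$ has order at most $j+1$.

By the Nullstellensatz, for some $m\ge N+1$, every form of degree $m$ belongs to the ideal generated by $\zeta\cdot\zeta$ and the $F_j(x_0,\zeta)$. This expresses the surjectivity of a finite-dimensional linear map. It persists, with a smooth right inverse, near the closure of a small ball $D_0\Subset D'$. Consequently, for $|\alpha|=m$,
\[
\partial^\alpha q=\partial_t(\mathcal P_\alpha\Delta q)+\mathcal Q_\alpha(t)\Delta q+\mathcal R_\alpha(t)q\quad\text{in }D_0 .
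\]
These differential operators have bounded coefficients, and $\mathcal R_\alpha$ has order at most $m-1$.

Interior regularity bounds $q$ in $H^1(s+h,T;H^n_{\rm loc}(D))$ by $C_nh^{-C_n}\|q(s)\|$, for every $n$. By interpolation, for each fixed $l$,
\[
\sup_{t\ge s+h}\|\chi\Delta q\|^2_{H^l}\le C\mathsf d\,\|\chi\Delta q\|_{H^1(s+h,T;H^{2l+1})}\le Ch^{-C}\mathsf d\,\|q(s)\| .
\]
Multiply the identity for $\partial^\alpha q$ by $e^{\kappa t}\partial^\alpha q$, and integrate over $(s+h,t_1)\times D_0$. After an integration by parts in time, the terms containing $\Delta q$ contribute at most $C_\kappa\mathsf R$. Sum over $\alpha$, and use
\[
\|q\|_{H^{m-1}(D_0)}\le\varepsilon\|q\|_{H^m(D_0)}+C_\varepsilon\|q\|_{L^2(D_0)} .
\]
This gives \eqref{red} with $\mathcal Z=\|q\|^2_{H^m(D_0)}$ and $\Lambda=\|q\|^2_{L^2(D_0)}$.
\end{proof}

\section{Main Estimate: Proof of Theorem \ref{T1}}\label{S4}
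For $0<t\le t_1$, take $s=15t/16$ and $h=t/32$. Apply Lemma \ref{known}(a) on $(s+h,t)$, then Proposition \ref{back} and Lemma \ref{lap}. We obtain
\[
\|q(t)\|\le e^{C_1/t}\Big(\|q(t_1)\|+\|p\|_{L^2(Q_0)}^{1/8}\,\|q(15t/16)\|^{7/8}\Big).
\]
Let $\mathsf M=\sup_{0<t\le t_1}e^{-15C_1/t}\|q(t)\|$, which is finite because $q(0)\in\LL$. Since $\frac78\cdot\frac{16}{15}\cdot15=14$,
\[
\mathsf M\le\|q(t_1)\|+\|p\|^{1/8}_{L^2(Q_0)}\mathsf M^{7/8}.
\]
Young's inequality gives $\mathsf M\le8\|q(t_1)\|+\|p\|_{L^2(Q_0)}$. With \eqref{en}, this proves \eqref{main} for $K=30C_1$. \qed

\medskip
The same argument has the following consequence, which needs no assumption at $t=0$.

\begin{lm}\label{fin}
Under \textup{(H)}, the space $\mathcal H$ of solutions of $q'+\bL q=0$ on $(0,T]$ with $\Delta q=0$ in $(0,T)\times D$ has finite dimension.
\end{lm}
\begin{proof}
Here $\mathsf d=0$, so $\|q(t)\|\le e^{C/t}\|q(t_*)\|$ for $t\le t_*$. Thus $\|q(t_*)\|$ is a norm on $\mathcal H$. By \eqref{en},
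\[
\|q(t_*)\|_{\HH^1}\le C\|q(t_*/2)\|\le C'\|q(t_*)\| .
\]
The embedding $\HH^1\subset\LL$ is compact, and the claim follows.
\end{proof}

\section{Application to the Existence of Insensitizing Controls}\label{S5}
\begin{proof}[Proof of Theorem \ref{T2}]
We claim that finite-energy solutions satisfy
\begin{equation}\label{unif}
\|q(t_*)\|\le C\|p\|_{L^2(Q_0)},
\end{equation}
uniformly over all deterministic coefficients obeying the given bounds. Otherwise there is a sequence of such coefficients, with solutions satisfying $\|q_n(t_*)\|=1$ and $\|p_n\|_{L^2(Q_0)}\to0$.

By Theorem \ref{T1}, $q_n(s)$ is bounded for every $s>0$. Use \eqref{en}, the Aubin--Lions lemma and a diagonal argument. Along a subsequence, the coefficients converge weakly-$*$ and, for every $s>0$,
\begin{itemize}
\item $q_n\to q$ strongly in $C([s,T];\LL)\cap L^2(s,T;\HH^1)$;
\item $p_n\to p$ strongly in $L^2(s,T;\LL)$, and weakly in $L^2(s,T;\HH^1)\cap H^1(s,T;\HH^{-1})$.
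\end{itemize}
In the weak formulation, the coefficients multiply only $q_n$, its gradients and $p_n$. These all converge strongly. So $(q,p)$ solves \eqref{adj} for the limiting coefficients, with $\|q(t_*)\|=1$ and $p=0$ in $Q_0$.

The bulk equation for $p$ is homogeneous in $G\setminus\overline\OO$. This set is connected and meets $G_0$, so $p$ vanishes there by Lemma \ref{known}(b). Lemma \ref{bdry} gives $q=0$, a contradiction. This proves \eqref{unif}.

Applying \eqref{main} and \eqref{unif} to almost every path gives \eqref{crit} with $M=C\|\Xi\|_K$. Lemma \ref{dual} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
\textbf{Step 1. Finite codimension.}
Take $t_1=\min(t_0,t_*)$. Consider the random solutions of \eqref{adj} with deterministic $q(0)\in\LL$, and let $\mathcal X$ be their completion for the norm
\[
\Big(\E\sup_{0<t\le T}e^{-K/t}\big(\|q\|^2+\|p\|^2\big)+\E\|p\|^2_{L^2(Q_0)}\Big)^{1/2}.
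\]
By \eqref{en}, the elements of $\mathcal X$ are almost surely solutions on $(0,T]$. Their component $q$ is deterministic on $(0,t_1]$. Hence $(q,p)\mapsto q(t_1)$ is bounded from $\mathcal X$ to $\HH^1$, and compact from $\mathcal X$ to $\LL$.

By \eqref{main} and Peetre's lemma, the map $(q,p)\mapsto p|_{Q_0}\in L^2(\Omega\times Q_0)$ has closed range and a finite-dimensional kernel $\mathcal N$. For $\Xi\in\mathcal S_K$, the functional $\E\int_0^T\langle\Xi,p\rangle dt$ has norm at most $C\|\Xi\|_K$ on $\mathcal X$. If it vanishes on $\mathcal N$, then \eqref{crit} holds with $M=C\|\Xi\|_K$.

The insensitizable sources thus form a subspace that contains a closed subspace of finite codimension. This proves (i). To prove (ii), it remains to show that $p=0$ for every $(q,p)\in\mathcal N$.

\medskip\noindent\textbf{Step 2. The kernel for time-independent coefficients.}
Let $(q,p)\in\mathcal N$. Then $\Delta q=0$ in $D$, so $q\in\mathcal H$. The semigroup $e^{-t\bL}$ is analytic, so $\mathcal H$ is invariant under $\partial_t$. By Lemma \ref{fin}, there is a monic polynomial $\mathsf m$, which we take of least degree, with $\mathsf m(\partial_t)q=0$.

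The distribution $\mathsf m(\partial_t)p$ solves the homogeneous backward equation and vanishes in $Q_0$. Lemma \ref{known}(b), applied after mollification in time, shows that it is zero. Thus $q$ and $p$ are $\HH^1$-valued exponential polynomials. The equations \eqref{adj}, and the identity $p|_{G_0}=0$, extend to all $t\in\mathbb R$.

\medskip\noindent\textbf{Step 3. The case $\OO^1_\Gamma\ne\emptyset$.}
In $G\setminus\overline\OO$, the equation for $p$ is local and homogeneous. Since $p(T)=0$, induction shows that all the derivatives $\partial_t^jp(T)$ vanish in that set. By analyticity in time, $p$ vanishes there for all $t$. Lemma \ref{bdry} gives $p=0$.

\medskip\noindent\textbf{Step 4. The case of a bounded semigroup.}
The roots of $\mathsf m$ have nonpositive real part, and those on the imaginary axis are simple. Hence $(q,p)$ is the sum of an almost periodic pair $(q_c,p_c)$ and a pair that decays exponentially as $t\to+\infty$. Both pairs solve the two differential equations, and $p_c|_{G_0}=0$. We have
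\begin{equation}\label{posi}
\int_T^t\langle\bS q,q\rangle\,ds=-\langle p(t),q(t)\rangle .
\end{equation}
The right-hand side is bounded. So the nonnegative almost periodic function $\langle\bS q_c,q_c\rangle$ is integrable, and therefore zero. Thus $\bS q_c=0$, and Lemma \ref{known}(b) gives $p_c=0$.

The right-hand side of \eqref{posi} now tends to $0$ as $t\to+\infty$. Hence $\bS q=0$ for $t\ge T$, and for all $t$ by analyticity. Since $p(T)=0$, we conclude that $p=0$.
\end{proof}

\section{A Geometric Obstruction: Proof of Theorem \ref{T3}}\label{S6}
We construct coefficients and a finite-energy solution of \eqref{adj} with $p=0$ in $Q_0$ and $p\not\equiv0$. By \eqref{ident}, any $\xi\in C_c^\infty(Q)$ with $\iint_Q\xi p\ne0$ then has the required property. In this section, $s=T-t$, primes on functions of time denote $d/ds$, and $L=\nabla\cdot\A\nabla$.

\medskip\noindent\textbf{Step 1. An equation for the product $pq$.}
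Let $q$ be Lipschitz in $s$ with values in $C^2(\overline G)$, bounded below by a positive number, and equal to a constant $\delta$ near $\Gamma$. Let $V$ be a bounded vector field that vanishes near $\Gamma$. Put
\begin{equation}\label{coef}
B_1=V-\frac{2\A\nabla q}{q},\qquad a_1=-\frac{q_s+Lq+B_1\cdot\nabla q}{q} .
\end{equation}
These coefficients are bounded, and $q$ solves the first equation in \eqref{adj}. The bulk equation for $p$ is
\[
p_s-Lp-a_1p+\nabla\cdot(pB_1)=-\nabla\cdot(\one_\OO\nabla q).
\]
After multiplication by $q$, it becomes an equation for $\rho=pq$:
\begin{equation}\label{FP}
-\rho_s+L\rho-q\,\nabla\cdot(\one_\OO\nabla q)=\nabla\cdot(\rho V).
\end{equation}

Let $\rho^0$ solve $\rho^0_s+\bA\rho^0=(0,\one_{\OO^1_\Gamma})$ for $s>0$, and let $\rho^0=0$ for $s\le0$. Testing with the negative part gives $\rho^0\ge0$. By interior regularity, $\rho^0$ is a smooth function of $s\in\mathbb R$ with values in $C^1_{\rm loc}(G)$. If $\rho=\delta^2\rho^0$ near $\Gamma$, then $p=\rho/q$ satisfies its surface equation.

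\medskip\noindent\textbf{Step 2. Shells around $G_0$.}
Choose a smooth open set $U$ with $G_0\Subset U\Subset\OO$. In a thin inner collar of $\partial U$, disjoint from $\overline{G_0}$, take the harmonic function equal to $1$ on $\partial U$ and to $0$ on the inner boundary. By Hopf's lemma, it has no critical point near $\partial U$.

An increasing affine change of this function gives a harmonic function $d$ for which $\{0\le d\le3\}$ is a finite union of disjoint shells in the collar. Each shell is diffeomorphic to $\mathcal M\times[0,3]$, where $\mathcal M$ is a component of $\partial U$ and $d$ is the second coordinate.

Let $\chi$ be a smooth function with $0\le\chi\le1$, equal to $1$ outside $U$ and on $\{d\ge11/4\}$, and equal to $0$ on $U\setminus\{d>9/4\}$. The commutator $E=[L,\chi]\rho^0$ is supported in $\{9/4\le d\le11/4\}$. It is smooth in $s$ and vanishes to infinite order at $s=0$.

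Fix $\Pi\in C^\infty(\mathbb R)$ with the following properties:
\begin{itemize}
\item it is supported in $[0,3]$, symmetric about $3/2$, and has integral zero;
\item it is positive on $(0,1)\cup(2,3)$ and negative on $(1,2)$;
\item it has simple zeros at $1$ and $2$, and is monotone near $0$ and near $3$.
\end{itemize}
Then $\Pi=-\Phi''$, with $\Phi$ supported in $[0,3]$.

We now work in one shell; the others are treated in the same way. Let $D_i=\{i-1<d<i\}$ for $i=1,2,3$, and set
\[
\varphi=\Phi(d),\qquad \pi=-\Delta\varphi=\Pi(d)|\nabla d|^2,\qquad w_0=\Pi(d)\,\A\nabla d\cdot\nabla d .
\]
The terms containing $\Pi''$ cancel in $L\pi-\Delta w_0$. Also, the normal component of $\A\nabla\pi-\nabla w_0$ vanishes where $\Pi(d)=0$. Therefore
\begin{equation}\label{cancel}
|L\pi-\Delta w_0|\le C(|\Pi|+|\Pi'|)(d),\qquad\int_{D_i}(L\pi-\Delta w_0)=0 .
\end{equation}

Choose smooth functions $\zeta_1,\zeta_2$, compactly supported in the open shell, such that
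\[
\int_{D_i}\pi\zeta_j=0\quad(i=1,2,3),\qquad\int_{D_i}\Delta\zeta_j=\delta_{ij}\quad(i=1,2).
\]
This is possible because the five functionals involved are linearly independent. Three are functions with disjoint supports, and two are independent double layers.

For functions $\beta(s)$ and $\vartheta(s)\in\mathbb R^2$, to be determined, define in the shell
\[
w=w_0+\vartheta_1\zeta_1+\vartheta_2\zeta_2,\qquad q=1+\beta'\varphi+\beta w,\qquad \rho=\beta\pi q+\delta^2\chi\rho^0 .
\]
Outside the shells, let $\rho=\delta^2\chi\rho^0$. There, let $q$ be a smooth positive function of $x$, equal to $1$ near $\overline\OO$ and to $\delta$ near $\Gamma$.

The left-hand side of \eqref{FP} vanishes outside the shells. In a shell, it equals
\[
2\nabla\cdot(\beta\pi\A\nabla q)+\mathcal R+\delta^2E,\qquad \mathcal R=\beta\big[q(L\pi-\Delta w)-\pi(q_s+Lq)\big].
\]

\medskip\noindent\textbf{Step 3. Cancelling three integrals.}
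We choose $\beta$ and $\vartheta$ so that $F=\mathcal R+\delta^2E$ has integral zero on each $D_i$. Put $m=\int|\nabla\varphi|^2$. Since $\int\pi=0$ and $\int\nabla\varphi\cdot\nabla w=\int\pi w=\int\pi w_0$, integration over the shell gives
\[
\int\mathcal R=-\frac d{ds}\int\beta\pi q+\int|\nabla q|^2=-m\beta\beta''+\beta^2\int|\nabla w|^2 .
\]
Thus the total integral of $F$ vanishes if
\begin{equation}\label{ode}
\beta''=\frac\beta m\Big(\int|\nabla w|^2+\eta\Big),\qquad \eta=\frac{\delta^2}{\beta^2}\int E .
\end{equation}

The function $E$ vanishes on $D_1\cup D_2$. For $i=1,2$, the quantity $\beta^{-1}\int_{D_i}\mathcal R$ is a polynomial in $(\vartheta,\beta,\beta',\beta'')$. It does not involve $\vartheta'$, because $\int_{D_i}\pi\zeta_j=0$. By \eqref{cancel}, it equals $-\vartheta_i$ when $\beta=\beta'=\beta''=0$.

Substitute \eqref{ode} for $\beta''$, treating $\eta$ as a parameter. The implicit function theorem gives a smooth function $\vartheta(\beta,\beta',\eta)$, defined near the origin and vanishing there, that cancels both integrals. Equation \eqref{ode} becomes
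\[
\beta''=\gamma(\beta,\beta',\eta)\,\beta,
\]
where $\gamma$ is smooth, positive and bounded near the origin.

Take $\delta=\varepsilon^2$. Solve this equation with
\[
\beta(0)=0,\qquad\beta'(0)=\varepsilon,\qquad \eta=\frac{\delta^2}{\max(\beta,\varepsilon s)^2}\int E .
\]
Since $E$ is flat at $s=0$, this $\eta$ is Lipschitz in $(s,\beta)$ and is $O(\varepsilon^2)$. As long as $(\beta,\beta')$ stays near the origin, convexity and Gronwall's inequality give
\[
\beta\ge\varepsilon s,\qquad |\beta|+|\beta'|\le C\varepsilon .
\]
For small $\varepsilon$, the solution therefore exists on $[0,T]$ and solves \eqref{ode}. Moreover, $\vartheta$ is Lipschitz in $s$, and $q\ge1/2$ in the shell. Fix one such $\varepsilon$ for all the shells.

\medskip\noindent\textbf{Step 4. Construction of $V$.}
Let $\varpi=|\Pi|+|\Pi'|$, which is positive on $(0,3)$. By \eqref{cancel}, we have $|F|\le C\beta\,\varpi(d)$. We claim that, for smooth $g$,
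\begin{equation}\label{poin}
\inf_{c\in\mathbb R}\int_{D_i}\varpi(d)|g-c|\le C\int_{D_i}|\pi||\nabla g| .
\end{equation}
Indeed, $\Pi$ vanishes at the ends of $(i-1,i)$ and is monotone near them. So $\int_{i-1}^d\varpi\le C|\Pi(d)|$ on the left half of this interval, and the analogous bound holds on the right half. By Fubini's theorem, the right-hand side of \eqref{poin} controls
\[
\int_{D_i}\varpi(d)\,\big|g-g(\cdot,i-\tfrac12)\big| .
\]
The trace and Poincar\'e inequalities in $W^{1,1}$, on the connected middle part of $D_i$, then give \eqref{poin}.

Since $F$ has integral zero on each $D_i$, every smooth $g(s,x)$ satisfies
\[
\Big|\iint Fg\Big|\le C\iint\beta|\pi||\nabla g| .
\]
The Hahn--Banach theorem in $L^1$ gives a bounded measurable field $J$ with $F=\nabla\cdot(\beta\pi J)$.

We have $\pi\ge0$ where $\chi\ne0$, and $\rho^0\ge0$. Hence $|\rho|\ge\beta|\pi|/2$. The field
\[
V=\frac{\beta\pi}{\rho}\,(2\A\nabla q+J),
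\]
taken to be zero where $\beta\pi=0$ and outside the shells, is therefore bounded. It satisfies \eqref{FP}.

With the coefficients \eqref{coef}, the pair $(q,\rho/q)$ is a finite-energy solution of \eqref{adj}. Its second component vanishes in $Q_0$ and is nonzero in $D_1$ for $s>0$. This proves Theorem \ref{T3}. \qed

\section{An Anisotropic Obstruction: Proof of Theorem \ref{T5}}\label{S7}
For each $k\ge1$, fix a nonzero real spherical harmonic $Y_k$ of degree $k$. Set
\[
\kappa=k(k+N-2),\qquad\lambda=k(k+N),\qquad\alpha(r)=3-r^2 .
\]
The operators $\bA$ and $\bS$ preserve the sector of functions $f(r)Y_k$. In this sector, the surface component of $\bA$ is $2f'(1)+\kappa f(1)$, and its bulk component is
\[
L_bf=-r^{1-N}(r^{N-1}\alpha f')'+\kappa(3r^{-2}+b)f .
\]
The Laplacian acts as $\Delta_kf=f''+(N-1)r^{-1}f'-\kappa r^{-2}f$. Observe that
\[
L_0r^k=\lambda r^k,\qquad 2k+\kappa=\lambda .
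\]
So, for $b=0$, the harmonic polynomial $r^kY_k$ is an eigenfunction of $\bA$.

For $b\in\mathcal B$, let $\lambda_k(b)\ge\kappa$ be the lowest eigenvalue in the sector. It is simple. Let $\phi_k(b)$ be its normalized eigenfunction with positive radial part, and put
\[
\psi_k(b)=(\bA+\lambda_k(b))^{-1}\bS\phi_k(b)\ne0 .
\]
These objects depend continuously on $b$, which enters as the bounded potential $\kappa b$.

\begin{lm}\label{tune}
Let $b\in\mathcal B$ be supported in $[r',r'']\subset(r_0,r_1)$, with $\max|b|<1/4$. For all large $k$, there is $b_k\in\mathcal B$ such that $\psi_k(b_k)=0$ in $\{|x|<r_0\}$. Moreover, $b_k\to b$ in $C^\infty$.
\end{lm}
\begin{proof}
\textbf{Step 1. Two Riccati equations.}
For the moment, let $b$ be any element of $\mathcal B$. Let $f$ solve $L_bf=\lambda f$, with $f=r^k$ on $(0,r_0]$. Let $z$ solve $L_bz=-\lambda z$, with $z(1)=1$ and $2z'(1)=-(\kappa+\lambda)$. The equation shows that $z>0$ and $z'<0$ on $(0,1]$.

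The functions $X=rf'/(kf)$ and $Z=-rz'/(kz)$ satisfy, on $[r_0,1]$ and uniformly in $b$,
\[
\frac rkX'=1+\frac{r^2b}\alpha-X^2+O\Big(\frac{1+|X|}k\Big),\qquad
\frac rkZ'=Z^2-1-\frac{r^2(2+b)}\alpha+O\Big(\frac{1+Z}k\Big).
\]
Also $X(r_0)=1$ and $Z(1)=k+N-1$. For large $k$, comparison forward from $r_0$ and backward from $1$ gives
\[
\frac12\le X\le\Big(1+\frac{r^2}{2\alpha}\Big)^{1/2},\qquad Z\ge\Big(1+\frac{3r^2}{2\alpha}\Big)^{1/2}.
\]
Furthermore, $Z\le4$ on $[r_0,r_1]$. Otherwise the inequality $Z'\ge kZ^2/2$ would make $Z$ blow up before $r=1$. In particular, $f$ is positive and increasing, and
\begin{equation}\label{dec}
(\log fz)'\le-c_0k\quad\text{on }[r_0,1],
\end{equation}
where $c_0>0$ is independent of $b$ and $k$. The equations for $f$ and $z$ also give, on $[r_0,r_1]$,
\begin{equation}\label{lapz}
|\Delta_kf|\le Ck^2f,\qquad \alpha\Delta_kz=\big(\kappa(1+b)+\lambda-2kZ\big)z\ge k^2z .
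\end{equation}

\medskip\noindent\textbf{Step 2. Making $\lambda$ an eigenvalue.}
Return to the function $b$ of the statement, and let $\eta=f'/f-k/r$. The equation for $f$ is equivalent to
\[
b=\mathsf b[\eta]:=\kappa^{-1}\Big(\alpha\eta'+\alpha\eta^2+\big((2k+N-1)\alpha/r-2r\big)\eta\Big).
\]
On $[r'',1]$, both $f$ and $r^k$ solve $L_0f=\lambda f$. Their Wronskian $r^{k+N-1}\alpha f\eta$ is therefore constant there. Since $f$ is increasing and $|\eta|\le Ck$, we get
\[
|\eta(r)|\le Ck\,(r''/r)^k,\qquad r\ge r''.
\]
Differentiating $\mathsf b[\eta]=0$ gives the same bound for each derivative of $\eta$, with a larger power of $k$.

Multiply $\eta$ by a fixed cutoff $\chi$, equal to $1$ near $[0,r'']$ and to $0$ near $[r_1,1]$. Then $\widetilde b=\mathsf b[\chi\eta]$ converges to $b$ in $C^\infty$ as $k\to\infty$. The solution $f_0$ associated with $\widetilde b$ equals $r^k$ on $(0,r']$, and is a multiple of $r^k$ near $[r_1,1]$. It therefore satisfies the surface eigenvalue equation as well.

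Fix a nonzero $\zeta\in C_c^\infty(r_0,r')$ with $0\le\zeta\le1$. For $|\tau|\le1/2$, put
\[
f_\tau=f_0+\tau r^k\zeta,\qquad \widetilde b_\tau=\widetilde b+\mathsf b\big[\tau\zeta'/(1+\tau\zeta)\big].
\]
The added coefficient is $O(1/k)$ in every $C^j$ norm. So $\widetilde b_\tau\in\mathcal B$ for large $k$, and $\widetilde b_\tau\to b$ uniformly in $\tau$. For $\widetilde b_\tau$, the function $f_\tau Y_k$ is an eigenfunction with eigenvalue $\lambda$. Since $f_\tau>0$, it is the lowest one in its sector.

\medskip\noindent\textbf{Step 3. Making $\psi_k$ vanish.}
Let $z_\tau$ be the function of Step 1 for $\widetilde b_\tau$, and write $(\bA+\lambda)^{-1}\bS(f_\tau Y_k)=gY_k$. Green's formula on $(r_0,1)$ gives
\[
r^{N-1}\alpha\,(g'z_\tau-gz_\tau')\big|_{r_0}=\mathcal I(\tau),
\]
where
\[
\mathcal I(\tau)=-\int_{r_0}^{r_1}z_\tau\,\Delta_kf_\tau\,r^{N-1}dr+r_1^{N-1}f_\tau'(r_1)z_\tau(r_1)+(1+\kappa)f_\tau(1).
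\]
On $[r',1]$, neither $f_\tau$ nor $z_\tau$ depends on $\tau$. On $(0,r']$, we have $\Delta_kf_0=0$. Integrating by parts, we find
\[
\mathcal I(\tau)=\mathcal I(0)-\tau\int r^{k+N-1}\zeta\,\Delta_kz_\tau\,dr .
\]

By \eqref{dec} and \eqref{lapz}, $|\mathcal I(0)|\le Ck^2(f_0z_0)(r')$. The same estimates bound the last integral from below by $ck^2e^{ck}(f_0z_0)(r')$, with $c>0$, because $\operatorname{supp}\zeta$ lies strictly to the left of $r'$. For large $k$, the continuous function $\mathcal I$ thus has a zero $\tau\in(-1/2,1/2)$.

For this $\tau$, we have $gg'=g^2z_\tau'/z_\tau\le0$ at $r_0$. On $(0,r_0)$, the function $g$ solves $(L_0+\lambda)g=0$. Multiplying by $r^{N-1}g$ and integrating shows that $g=0$ there. We take $b_k=\widetilde b_\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T5}]
Let $\mathcal B_n$ be the set of $b\in\mathcal B$ such that, for some $k\ge n$,
\begin{equation}\label{small}
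\|\psi_k(b)\|_{L^2(|x|<r_0)}<e^{-k\lambda_k(b)}\|\psi_k(b)\| .
\end{equation}
This set is open. It is dense, because the functions covered by Lemma \ref{tune} are dense in $\mathcal B$. By Baire's theorem, $\bigcap_n\mathcal B_n$ is a dense $G_\delta$ set. Fix $b$ in it, and let $\mathbb K$ be the infinite set of degrees that satisfy \eqref{small}.

Rescale $\phi_k$ so that $\|\psi_k\|=1$. For any $T>0$, the functions
\[
q_k=e^{-\lambda_kt}\phi_k,\qquad p_k=e^{-\lambda_kt}\psi_k-e^{-\lambda_kT}e^{-(T-t)\bA}\psi_k
\]
solve \eqref{adj}. For $k\in\mathbb K$ with $k\ge T$, we have
\[
\|p_k\|_{L^2(Q_0)}\le2\sqrt T\,e^{-\lambda_kT}.
\]

Choose $\chi\in C_c^\infty(0,T/2)$, nonnegative and with integral $1$. For $c\in\ell^\infty(\mathbb K)$, put
\[
\Xi_c=\chi(t)\sum_{k\in\mathbb K}c_ke^{-\lambda_kT/4}\psi_k\ \in\ C_c^\infty(0,T;\LL).
\]
The sectors are orthogonal, so
\[
\Big|\int_0^T\langle\Xi_c,p_k\rangle dt\Big|\ge|c_k|\,e^{-\lambda_kT/4}\big(e^{-\lambda_kT/2}-e^{-\lambda_kT}\big).
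\]
By the necessity part of Lemma \ref{dual}, $\Xi_c$ can be insensitizable only if $c_k\to0$. The null sequences have infinite codimension in $\ell^\infty(\mathbb K)$, and the theorem follows.
\end{proof}

\end{document}
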